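\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sech}{sech}

\title{\bf Simultaneous Input and State $\Hi$-Observers for Linear Parameter-Varying Systems That Are Near-Optimal on Every Parameter Trajectory}
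\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-order observer is constructed for polytopic linear parameter-varying systems with a measured parameter and arbitrary unknown inputs, under a rank condition without which no observer has finite gain. For a plant with $n$ states and any $\eps\in(0,1]$, the observer has order $O(n\log^2(2/\eps))$. On every parameter trajectory and every horizon, its $\Hi$ gain is at most $1+\eps$ times that of the best causal observer designed for that trajectory and horizon. It needs no feasible LMI, no prior performance level and no preview of the parameter. The order is sharp in the worst case: for every even $n$ there is a system with two constituents on which, for small $\eps$, every continuous recursive observer with this guarantee has order $\Omega(n\log^2(1/\eps))$. Under bounded noise, the observer also returns balls that contain the true state and unknown input. Their radii stay bounded on every parameter trajectory on which any set-valued observer keeps its state sets bounded.
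\end{abstract}

\section{Introduction}
A monitor for a cyber-physical system has to work while some of its sensors and actuators are being falsified. The injected signals follow no model and have no known bound, so they must be estimated together with the state. The plant also moves between operating conditions. This is often captured by a linear parameter-varying (LPV) model whose parameter is measured at run time. We call a trajectory of this parameter a \emph{schedule}.

The usual $\Hi$ design for such a model returns one attenuation level, valid for all schedules. This level is dictated by the least favorable schedule, which may never occur, and a single undetectable schedule makes the design infeasible. This paper asks for more: one observer of fixed order that is nearly optimal on whichever schedule does occur.

\medskip\noindent\emph{Literature review.}
Khajenejad and Yong \cite{KY} extended the set-valued input and state observer of \cite{Yong18} to polytopic LPV systems. Their main result, \cite[Theorem 1]{KY}, states that feasibility of a linear matrix inequality (LMI) with a common Lyapunov matrix yields a constant observer gain with a schedule-independent $\Hi$ bound on the state error. Optimality there means the best bound that this LMI can certify. Their later work \cite{KY2} covers nonlinear systems, and optimizes over quadratically stable observers, for which it also obtains bounded radii. Conservatism can be reduced by parameter-dependent Lyapunov functions, see \cite{MDH}. Functions of finitely many past parameters give exact LMI hierarchies for LPV stabilization \cite{Lee} and for disturbance attenuation in switched systems \cite{LD}, where levels may also be attached to finite switching paths. All these designs are carried out offline for the whole family of schedules.

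For a single time-varying system, the best causal level is given by Arveson's distance formula \cite{Arv}. Any larger level that is \emph{prescribed in advance} is achieved by a Riccati-based filter of order $n$ \cite{BB,HSK}. In our setting the best level is not known in advance, as it depends on future parameters. The variable tolerance filter of \cite{VT} selects a feasible level at each sample. Regret-optimal filters \cite{GH} compete with a noncausal estimator for a given model, and minimax adaptive estimators \cite{KR} treat an unknown fixed model. If the memory may grow with time, the best level can be tracked exactly by applying Parrott's completion theorem \cite{Par} to one row of the error operator at a time, and we do not claim this as new. We know of no earlier fixed-order filter with a $(1+\eps)$ guarantee on all schedules and horizons, and of no lower bound on the order that such a filter needs.

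\medskip\noindent\emph{Contributions.}
Assuming only the rank condition already required in \cite{KY}, we strengthen \cite[Theorem 1]{KY} as follows.
\begin{itemize}
\item Theorem \ref{thm:main} gives an explicit linear observer of order $O(n\log^2(2/\eps))$ whose gain, for the state and input errors jointly, is within a factor $1+\eps$ of optimal on each schedule and each horizon. The comparison is with all causal observers, including nonlinear ones of unlimited memory. Any known strict upper bound on the optimal level can be enforced at the same time, without the factor $1+\eps$.
\item Theorem \ref{thm:lower} shows that, in the worst case over systems, this order cannot be reduced by more than a constant factor, even by continuous nonlinear observers. In particular, no way of scheduling the gain or the level of a filter of order $n$ gives the guarantee for all small $\eps$.
\item Theorem \ref{thm:radii} gives set-valued estimates whose radii are bounded whenever bounded state sets are possible at all.
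\end{itemize}

Several tools are borrowed. The output transformation is from \cite{Yong18,KY}. While its level is constant, our observer follows the dynamic programming recursion of the central $\Hi$ filter \cite{BB,HSK}. The past is compressed by Galerkin projection on a rational Krylov space with Newman-type geometric poles \cite{New}; such compression is used in low-memory Lanczos methods \cite{CR,CKS}. The lower bound uses the antipodal argument of \cite{DHM} and the conditioning of Cauchy matrices, cf.\ \cite{BT}. The new steps are to show that the compression errors stay controlled through arbitrarily many changes of level, and that near-optimality forces an observer to remember a whole family of weighted averages of its data.

\medskip\noindent\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The pseudoinverse, rank and range of $M$ are $M^\dagger$, $\rk M$ and $\ran M$, and $\prec,\preceq$ refer to the semidefinite order. Finite sequences are identified with stacked vectors. Empty matrices are allowed.

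\section{Problem Statement}
\noindent\textbf{\emph{System Assumptions.}}
We consider the system class of \cite{KY},
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+Gd_k+w_k,\qquad y_k=Cx_k+D_ku_k+Hd_k+v_k,
\end{equation}
where $(A_k,B_k,D_k,w_k,v_k)=\sum_{i=1}^N\lambda_{i,k}(A^i,B^i,D^i,w^i_k,v^i_k)$. The vector $\lambda_k$ lies in the unit simplex and becomes known at time $k$, and $\lambda=(\lambda_k)_{k\ge0}$ is the schedule. The state is $x_k\in\R^n$, the known input is $u_k\in\R^m$, the unknown input is $d_k\in\R^p$, and the output is $y_k\in\R^l$. As in \cite{KY}, $n\ge l\ge1$, $l\ge p\ge0$ and $\rk[G^\top\ H^\top]=p$. An initial guess $\hat x_0$ is given. The bounds
\begin{equation}\label{eq:bounds}
\|w^i_k\|\le\eta_w,\qquad \|v^i_k\|\le\eta_v,\qquad \|x_0-\hat x_0\|\le\delta_0,
\end{equation}
with $\eta_w,\eta_v,\delta_0>0$, are used only for the set-valued estimates.

\medskip\noindent\textbf{\emph{Unknown Input (or Attack) Signal Assumptions.}}
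Every sequence $(d_k)$ is admissible.

\medskip\noindent\textbf{\emph{Performance and Order.}}
Put $\chi_0=x_0$ and $\chi_k=(x_k,d_{k-1})$ for $k\ge1$, so that the input is estimated with the same one-step delay as in \cite{KY}. An \emph{observer} $\mathcal O$ is any rule that computes an estimate $\hat\chi_k$ from $\hat x_0$ and $(\lambda_j,u_j,y_j)_{j\le k}$. Fix weights $\alpha\ge0$ and $\alpha_0>0$. Let $\Lambda=\mathrm{diag}(I_n,\alpha I_p)$, read as $I_n$ at time $0$, and define the error and noise energies
\[
R_k=\sum_{j=0}^k\|\Lambda(\chi_j-\hat\chi_j)\|^2,\qquad
E_k=\alpha_0^2\|x_0-\hat x_0\|^2+\sum_{j=0}^{k-1}\|w_j\|^2+\sum_{j=0}^k\|v_j\|^2 .
\]
The choice $\alpha=0$ penalizes only the state error, as in \cite{KY}. The \emph{gain} $\gamma_k(\mathcal O,\lambda)$ is the least $\gamma$ such that $R_k\le\gamma^2E_k$ for all $x_0,u,d,w,v$, and is $\infty$ if there is none. Let
\[
\gamma^\star_k(\lambda)=\inf_{\mathcal O}\gamma_k(\mathcal O,\lambda),\qquad \gamma^\star(\lambda)=\sup_k\gamma_k^\star(\lambda).
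\]
The infimum is taken separately for each $\lambda$ and $k$, so the competing observer may be tailored to both.

An observer has \emph{order} $r$ if it can be written as
\begin{equation}\label{eq:order}
\varsigma_k=\mathcal F_k(\varsigma_{k-1},u_k,y_k)\in\R^r,\qquad \hat\chi_k=\mathcal G_k(\varsigma_{k-1},u_k,y_k),\qquad\varsigma_{-1}=0,
\end{equation}
with continuous maps $\mathcal F_k,\mathcal G_k$ that may depend in any way on $\hat x_0$ and $\lambda_0,\dots,\lambda_k$.

\begin{problem}
Given \eqref{eq:sys} and $\eps\in(0,1]$, find an observer of small fixed order such that
\begin{equation}\label{eq:goal}
\gamma_k(\mathcal O,\lambda)\le(1+\eps)\,\gamma_k^\star(\lambda)\qquad\text{for all $\lambda$ and all $k$},
\end{equation}
together with sets that contain $x_k$ and $d_{k-1}$ whenever \eqref{eq:bounds} holds.
\end{problem}

\section{Preliminary Material}
\subsection{System Transformation}
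Following \cite{Yong18,KY}, let $p_H=\rk H$ and write $H=U_1\Sigma V_1^\top$, with $\Sigma\in\R^{p_H\times p_H}$ invertible and $[U_1\ U_2]$, $[V_1\ V_2]$ orthogonal. For $i=1,2$ put $C_i=U_i^\top C$, $G_i=GV_i$, $v_{i,k}=U_i^\top v_k$ and $z_{i,k}=U_i^\top(y_k-D_ku_k)$. Then
\[
z_{1,k}=C_1x_k+\Sigma V_1^\top d_k+v_{1,k},\qquad z_{2,k}=C_2x_k+v_{2,k}.
\]
Group the noise as $\omega_0=(\alpha_0(x_0-\hat x_0),-v_{2,0})$ and $\omega_k=(w_{k-1},-v_{1,k-1},-v_{2,k})$. System \eqref{eq:sys} becomes
\begin{equation}\label{eq:omega}
\omega_k=F_k\chi_k+F_k'x_{k-1}-b_k,
\end{equation}
where $F_0=\left[\begin{smallmatrix}\alpha_0I\\C_2\end{smallmatrix}\right]$, $F_0'=0$, $b_0=(\alpha_0\hat x_0,z_{2,0})$ and, for $k\ge1$,
\[
F_k=F=\begin{bmatrix}I&-G\\0&\Sigma V_1^\top\\C_2&0\end{bmatrix},\qquad
F_k'=\begin{bmatrix}-A_{k-1}\\C_1\\0\end{bmatrix},\qquad
b_k=\begin{bmatrix}B_{k-1}u_{k-1}\\z_{1,k-1}\\z_{2,k}\end{bmatrix}.
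\]
The matrix $F$ is injective exactly when
\begin{equation}\label{eq:rank}
\rk(C_2G_2)=p-p_H,
\end{equation}
which is the rank condition of \cite[Lemma 1]{KY}.

\subsection{Trajectories and the Optimal Level}
On horizon $k$, the last sample $v_{1,k}$ can be absorbed into $d_k$ without changing the data or $R_k$. We may therefore take $v_{1,k}=0$ when computing gains, and from now on $E_k=\sum_{j\le k}\|\omega_j\|^2$.

Let $\cT_k$ be the vector space of all \emph{trajectories} $\tau=(\chi_0,\dots,\chi_k)$, and call $\tau|_j=(\chi_0,\dots,\chi_j)$ the \emph{head} of $\tau$ up to time $j$. Fix the schedule, the data $(u,y)$, and hence the estimates. Every $\tau\in\cT_k$ explains the data, with the noise given by \eqref{eq:omega}. Thus $E_k$ and $R_k$ are quadratic functions on $\cT_k$, and $\gamma_k(\mathcal O,\lambda)\le\gamma$ means that $R_k\le\gamma^2E_k$ on $\cT_k$ for all data. Their purely quadratic parts,
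\[
E_k^0(\tau)=\sum_{j\le k}\|F_j\chi_j+F_j'x_{j-1}\|^2,\qquad R^0_k(\tau)=\sum_{j\le k}\|\Lambda\chi_j\|^2,
\]
do not depend on the data. Under \eqref{eq:rank}, $E_k^0$ is positive definite. The next lemma is Arveson's formula \cite{Arv} in the present setting. Its proof, like all others, is in the Appendix.

\begin{lem}[Optimal Level]\label{lem:level}
If \eqref{eq:rank} fails, then $\gamma_k^\star(\lambda)=\infty$ for all $\lambda$ and $k\ge1$. If \eqref{eq:rank} holds, then
\[
\gamma_k^\star(\lambda)^2=\vartheta_k:=\max_{j\le k}\ \max_{0\ne\tau\in\cT_j}\frac{R^0_j(\tau)}{E^0_j(\tau)}.
\]
\end{lem}

We assume \eqref{eq:rank} in the rest of the paper.

\section{Fixed-Order Simultaneous Input and State Set-Valued Observers}
\subsection{Set-Valued Observer Design}
The observer keeps a low-dimensional family of candidate trajectories and a squared attenuation level $s_k$. It raises the level only when this family shows that the current one is about to become unattainable. The family has to be rich enough to serve every level that may be needed later. To this end, let
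\[
q=\lceil\log_2(2/\eps)\rceil,\qquad \sigma_i=2^{-i/(5q)},\qquad \cN=\{0\}\cup\{\sigma_0,\sigma_1,\dots,\sigma_{5q^2}\}.
\]
Start with $s_{-1}=0$, $\bar x_{-1}=0$ and empty $X_{-1},K_{-1},h_{-1}$. At each time $k\ge0$ perform three steps.

\medskip\noindent\emph{Time and Measurement Update.}
Take a thin QR factorization, with the inverse of the triangular factor partitioned into $P_k$ and $Q_k$:
\begin{equation}\label{eq:qr}
\begin{bmatrix}I&0\\F_k'X_{k-1}&F_k\end{bmatrix}\begin{bmatrix}P_k\\Q_k\end{bmatrix}=\begin{bmatrix}P_k\\Y_k\end{bmatrix},\qquad P_k^\top P_k+Y_k^\top Y_k=I .
\end{equation}
This is possible because $F_k$ is injective. Then set
\begin{equation}\label{eq:upd}
\begin{aligned}
g_k&=Y_k^\top(b_k-F_k'\bar x_{k-1}),&\qquad \bar\chi_k&=Q_kg_k,\\
K_k^-&=P_k^\top K_{k-1}P_k,& h_k^-&=P_k^\top(h_{k-1}+K_{k-1}P_kg_k).
\end{aligned}
\end{equation}
Write $\bar\chi_k=(\bar x_k,\bar d_{k-1})$, and let $Q_k^x,Q_k^d$ be the corresponding row blocks of $Q_k$. The matrix $Q_k$ has full row rank.

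\medskip\noindent\emph{Input and State Estimation.}
With $K_k^+=K_k^-+Q_k^\top\Lambda^2Q_k$, set
\begin{gather}
s_k=\begin{cases}s_{k-1}&\text{if }\|K_k^+\|<s_{k-1},\\(1+\eps)\|K_k^+\|&\text{otherwise,}\end{cases}\label{eq:s}\\
\hat\chi_k=\bar\chi_k+Q_k(s_kI-K_k^-)^{-1}h_k^-,\qquad h_k^+=h_k^-+Q_k^\top\Lambda^2(\bar\chi_k-\hat\chi_k).\label{eq:est}
\end{gather}
Note that $0\preceq K_k^-\preceq K_k^+\prec s_kI$.

\medskip\noindent\emph{Compression.}
Let the columns of $Z_k$ be an orthonormal basis of
\begin{equation}\label{eq:Z}
\sum_{\sigma\in\cN}\ran\Big[\big(I-(1-\sigma)K_k^+/s_k\big)^{-1}(Q_k^x)^\top\Big],
\end{equation}
and set
\begin{equation}\label{eq:comp}
X_k=Q_k^xZ_k,\qquad K_k=Z_k^\top K_k^+Z_k,\qquad h_k=Z_k^\top h_k^+ .
\end{equation}

The set-valued estimates are balls around the least-squares estimate $\bar\chi_k$,
\begin{equation}\label{eq:balls}
\hat X_k=\{x:\|x-\bar x_k\|\le\delta_k^x\},\qquad \hat D_{k-1}=\{d:\|d-\bar d_{k-1}\|\le\delta^d_{k-1}\},
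\end{equation}
with the radii of Theorem \ref{thm:radii}. Algorithm \ref{alg} collects the steps. All matrices, and the level $s_k$, depend only on the past of the schedule. Their dimensions are $O(nq^2)$, so the storage and the number of arithmetic operations per step do not grow with time.

\begin{algorithm}[t]
\caption{Fixed-Order Input and State Observer with Adaptive Level}\label{alg}
\begin{algorithmic}[1]
\State Initialize $s_{-1}=0$, $\bar x_{-1}=0$, and empty $X_{-1},K_{-1},h_{-1}$.
\For{$k=0,1,2,\dots$}
\State Compute $P_k,Q_k,\bar\chi_k,K_k^-,h_k^-$ by \eqref{eq:qr}--\eqref{eq:upd}. \Comment{Time and measurement update}
\State Compute $s_k,\hat\chi_k,h_k^+$ by \eqref{eq:s}--\eqref{eq:est}. \Comment{Input and state estimation}
\State Output $\hat\chi_k$ and the balls \eqref{eq:balls}.
\State Compute $X_k,K_k,h_k$ by \eqref{eq:Z}--\eqref{eq:comp}. \Comment{Compression}
\EndFor
\end{algorithmic}
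\end{algorithm}

Two lemmas explain the construction. Call an affine subspace $\cA\subseteq\cT_k$ \emph{$s$-regular} if $\tau\mapsto x_k$ maps $\cA$ onto $\R^n$ and $sE_k^0-R_k^0$ is positive definite on the directions of $\cA$. Such a space has coordinates $\zeta$ in which
\begin{equation}\label{eq:coord}
E_k=\|\zeta\|^2+e,\qquad R_k=\zeta^\top K\zeta+2h^\top\zeta+e',\qquad x_k=\bar x+X\zeta,\qquad 0\preceq K\prec sI .
\end{equation}
Its \emph{compression} $\cC_s(\cA)$ is the affine subspace given by
\[
\zeta\in\sum_{\sigma\in\cN}\ran\big[(I-(1-\sigma)K/s)^{-1}X^\top\big].
\]
This does not depend on the coordinates. Indeed, $\zeta=0$ is the point of least noise energy. The summand with index $\sigma$ consists of the directions that minimize $E_k^0-(1-\sigma)R_k^0/s$ among all directions with the same $x_k$. Define also
\[
J_t[\cA](x)=\min_{\tau\in\cA,\ x_k=x}(tE_k-R_k)(\tau),\qquad \cE[\cA](x)=\min_{\tau\in\cA,\ x_k=x}E_k(\tau).
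\]

\begin{lem}[Loss Due to One Compression]\label{lem:comp}
Let $\cA$ be $s$-regular and $\cS=\cC_s(\cA)$.
\begin{itemize}
\item[(a)] The function $J_s[\cS]-J_s[\cA]$ is constant.
\item[(b)] If $t\ge(1+\eps)s$ and $R_k\le tE_k$ on $\cA$, then there is a constant $c$ such that
\[
\big|J_t[\cS](x)-J_t[\cA](x)-c\big|\le\frac{\eps^3s}{16}\,\cE[\cA](x)\qquad\text{for all }x\in\R^n .
\]
\end{itemize}
\end{lem}

Now define recursively
\[
\cA_{-1,k}=\cT_k,\qquad \cS_k=\cC_{s_k}(\cA_{k-1,k}),\qquad \cA_{j,k}=\{\tau\in\cT_k:\tau|_j\in\cS_j\}\quad(0\le j\le k).
\]
Thus $\cT_k=\cA_{-1,k}\supseteq\cA_{0,k}\supseteq\dots\supseteq\cA_{k,k}=\cS_k$. Part (c) below says that, while the level is constant, compressing at every step is the same as compressing once at the end.

\begin{lem}[Stored Trajectories]\label{lem:store}
These spaces are well defined, and the following hold.
\begin{itemize}
\item[(a)] The space $\cA_{k-1,k}$ has coordinates $\zeta$ in which $\chi_k=\bar\chi_k+Q_k\zeta$ and, up to additive constants,
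\[
E_k=\|\zeta\|^2,\qquad R_{k-1}=\zeta^\top K_k^-\zeta+2\zeta^\top h_k^-,\qquad R_k=\zeta^\top K_k^+\zeta+2\zeta^\top h_k^+ .
\]
Here $R_{-1}=0$. In these coordinates $\cS_k=\ran Z_k$.
\item[(b)] For every $x$, the trajectory that attains $\cE_k(x):=\cE[\cT_k](x)$ lies in $\cS_k$.
\item[(c)] If $-1\le j<k$ and $s_{j+1}=\dots=s_k=s$, then $\cA_{j,k}$ is $s$-regular and $\cS_k=\cC_s(\cA_{j,k})$.
\end{itemize}
\end{lem}

\subsection{Near-Optimal $\Hi$-Observer}
We can now state the main result.

\begin{thm}[$\Hi$-Observer Design]\label{thm:main}
Suppose that \eqref{eq:rank} holds, and let $\eps\in(0,1]$.
\begin{itemize}
\item[(a)] Algorithm \ref{alg} is a linear observer $\mathcal O$ of order at most $(5\lceil\log_2(2/\eps)\rceil^2+4)\,n$. For every schedule $\lambda$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\gamma_k(\mathcal O,\lambda)\le\sqrt{(1+\eps/2)\,s_k}\le(1+\eps)\,\gamma_k^\star(\lambda).
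\end{equation}
\item[(b)] For any prescribed $\bar\gamma>0$ there is a linear observer $\mathcal O'$, with at most $3n$ further states, such that for every schedule with $\gamma^\star(\lambda)<\bar\gamma$ and every $k\ge0$,
\[
\gamma_k(\mathcal O',\lambda)\le\min\{\bar\gamma,\ (1+\eps)\,\gamma_k^\star(\lambda)\}.
\]
\end{itemize}
\end{thm}

The middle term of \eqref{eq:main} is computed online. It certifies the gain achieved so far, and it determines the optimal level up to the factor $1+\eps$.

\begin{rem}[Comparison with Worst-Case Designs]\label{rem:compare}
Let $\alpha=0$. Take a linear observer with uniformly exponentially stable error dynamics whose gain, from zero initial error, is at most $\gamma_0$ on all schedules. The observer of \cite[Theorem 1]{KY} is of this kind when its LMI is feasible. By superposition and the Cauchy--Schwarz inequality, $\gamma^\star(\lambda)^2\le\gamma_0^2+c/\alpha_0^2$ for all $\lambda$, with $c$ independent of $\alpha_0$. Hence, for any $\bar\gamma>\gamma_0$, part (b) applies to all schedules once $\alpha_0$ is large. The worst-case guarantee is thus kept up to an arbitrarily small margin, and \eqref{eq:goal} is added to it. Part (a) applies even when no worst-case design exists.
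\end{rem}

The observer has more states than that of \cite{KY}. The next theorem shows that the stronger guarantee requires them.

\begin{thm}[Necessary Order]\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ with the following property. For even $n$, consider \eqref{eq:sys} with $m=p=0$, $\hat x_0=0$, $\alpha_0=1$, $N=2$ and
\begin{equation}\label{eq:hard}
A^1=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}I&0\\I&0\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix},
\end{equation}
where all blocks have size $n/2$. If $0<\eps\le\eps_0$, then every observer of the form \eqref{eq:order} that satisfies \eqref{eq:goal} has order
\[
r\ge c_0\,n\log^2(1/\eps).
\]
In particular, no observer of finite order satisfies \eqref{eq:goal} with $\eps=0$ for this system.
\end{thm}

We turn to the set-valued estimates. Put $\bar\eta=(\eta_w^2+2\eta_v^2)^{1/2}$, $\mu=1+\|C_2\|^2$ and $f=\max_i\big\|\left[\begin{smallmatrix}A^i\\C_1\end{smallmatrix}\right]\big\|$.

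\begin{thm}[Radii of Set-Valued Estimates]\label{thm:radii}
Suppose that \eqref{eq:bounds} and \eqref{eq:rank} hold. Let $\varrho_0=(\alpha_0^2\delta_0^2+\eta_v^2)^{1/2}$ and $\varrho_k=\theta_k\varrho_{k-1}+\bar\eta$, where $\theta_k=\|P_k(Q_k^x)^\dagger Q_k^x\|$. Define
\[
\delta_k^x=\|Q_k^x\|\,\varrho_k\quad(k\ge0),\qquad \delta^d_{k-1}=\|Q_k^d\|\,(\varrho_{k-1}^2+\bar\eta^2)^{1/2}\quad(k\ge1).
\]
\begin{itemize}
\item[(a)] The balls \eqref{eq:balls} contain $x_k$ and $d_{k-1}$.
\item[(b)] If $\gamma:=\gamma^\star(\lambda)<\infty$, then both radii are bounded. Specifically, for $k\ge1$,
\[
\varrho_k\le\Big(1-\frac1{2\mu\gamma^2}\Big)^k\varrho_0+2\mu\gamma^2\bar\eta,\qquad\|Q_k^x\|\le\gamma,\qquad\|Q_k^d\|\le\|F^\dagger\|(1+f\gamma).
\]
\item[(c)] If $\gamma^\star(\lambda)=\infty$, then on the schedule $\lambda$ no causal rule produces sets that always contain $x_k$ and have uniformly bounded diameter.
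\end{itemize}
\end{thm}

\begin{rem}
The balls are centered at $\bar\chi_k$ and not at $\hat\chi_k$. To obtain point estimates inside them, project the two components of $\hat\chi_k$ onto the balls, leaving the recursion unchanged. Under \eqref{eq:bounds} this does not increase either error. We do not claim that the radii are minimal or that they converge, since they follow the schedule. Their boundedness needs neither the norm condition of \cite[Theorem 4]{KY} nor the quadratic stability used in \cite{KY2}.
\end{rem}

\section{Illustrative Example}
The following example can be worked out by hand. Let $\alpha=0$, $\alpha_0=1$, $m=0$, $\beta>0$ and
\[
A^1=\begin{bmatrix}0&1\\0&\beta\end{bmatrix},\quad A^2=\begin{bmatrix}0&1\\0&-\beta\end{bmatrix},\quad C=I,\quad G=0,\quad H=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The second sensor is under attack, and $C_2=[1\ \ 0]$. Put $\beta_k=\beta(\lambda_{1,k}-\lambda_{2,k})$.

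With a constant gain $(L_1,L_2)^\top$, the error matrix of the observer in \cite{KY} has the eigenvalue $\beta_k-L_2$. On one of the two constant vertex schedules its modulus is at least $\beta$. So the LMI of \cite{KY} is infeasible for $\beta\ge1$. For $\beta<1$, every constant gain has infinite-horizon $\Hi$ gain at least $1/(1-\beta)$ on that schedule.

On the other hand, the estimate $(1,\beta_{k-1})^\top z_{2,k}$ has error $\big(-v_k^{(1)},\,w^{(2)}_{k-1}-\beta_{k-1}(w_{k-1}^{(1)}+v_k^{(1)})\big)$, where superscripts denote components. This bounds $\gamma_k^\star(\lambda)$, and Theorem \ref{thm:main} gives
\[
\gamma_k(\mathcal O,\lambda)\le(1+\eps)\big(2+2\max_{j<k}\beta_j^2\big)^{1/2},\qquad k\ge1 .
\]
The improvement over constant gains is therefore unbounded as $\beta\uparrow1$. Moreover, the bound involves only the parameter values that have occurred. By contrast, any schedule-independent bound, for any observer, is at least $\sqrt{(1+\beta^2)/2}$. To see this, apply Lemma \ref{lem:level} with $\beta_k\equiv\beta$ to the states $(0,0),(0,1),(0,\beta)$ and the inputs $d_0=0$, $d_1=-1$.

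\section{Conclusion}
For polytopic LPV systems with unknown inputs that satisfy the necessary rank condition, one fixed-order linear observer comes within a factor $1+\eps$ of the optimal $\Hi$ level on every schedule and every horizon. In the worst case over systems, and among continuous recursive observers, the order needed for this is $\Theta(n\log^2(1/\eps))$ as $\eps\to0$. The same recursion yields state and input balls that are bounded whenever bounded state sets are possible. We have not optimized the constants in the order bounds, and the analysis assumes exact arithmetic.

{\small
\begin{thebibliography}{99}
\bibitem{KY} M. Khajenejad and S. Z. Yong, ``Simultaneous input and state set-valued $\Hi$-observers for linear parameter-varying systems,'' arXiv:2001.07365, 2020.
\bibitem{Yong18} S. Z. Yong, ``Simultaneous input and state set-valued observers with applications to attack-resilient estimation,'' in \emph{American Control Conference}, 2018.
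\bibitem{KY2} M. Khajenejad and S. Z. Yong, ``Simultaneous state and unknown input set-valued observers for some classes of nonlinear dynamical systems,'' arXiv:2001.10125, 2020.
\bibitem{MDH} T. J. Meijer, V. S. Dolk and W. P. M. H. Heemels, ``Efficient Lyapunov-based stabilizability and detectability tests: From LTI to LPV systems,'' arXiv:2303.10633, 2023.
\bibitem{Lee} J.-W. Lee, ``On uniform stabilization of discrete-time linear parameter-varying control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{LD} J.-W. Lee and G. E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{Arv} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol. 20, pp. 208--233, 1975.
\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, 1995.
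\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath, \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem{VT} ``Finite-horizon, discrete-time variable tolerance $\Hi$ filtering,'' in \emph{American Control Conference}, 2007, doi:10.1109/ACC.2007.4282901.
\bibitem{GH} G. Goel and B. Hassibi, ``Regret-optimal estimation and control,'' arXiv:2106.12097, 2021.
\bibitem{KR} O. Kjellqvist and A. Rantzer, ``Minimax adaptive estimation for finite sets of linear systems,'' arXiv:2103.02479, 2021.
\bibitem{Par} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol. 30, 1978.
\bibitem{New} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol. 11, 1964.
\bibitem{CR} A. A. Casulli and I. Simunec, ``A low-memory Lanczos method with rational Krylov compression for matrix functions,'' arXiv preprint, 2024.
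\bibitem{CKS} A. A. Casulli, D. Kressner and N. Shao, ``Lanczos with compression for symmetric eigenvalue problems,'' arXiv:2602.20948, 2026.
\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.
\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\end{thebibliography}}

\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:level}}
Let an observer have finite gain $\gamma$ on horizon $k$. Its gain on each horizon $j\le k$ is at most $\gamma$, since the later noise may be set to zero. Consider the data generated by $x_0=\hat x_0$ and $u=d=w=v=0$, with trajectory $\tau^{\rm nom}$. Since $E_j(\tau^{\rm nom})=0$, also $R_j(\tau^{\rm nom})=0$. Hence, for every $\tau\in\cT_j$,
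\[
R_j^0(\tau)=R_j(\tau^{\rm nom}+\tau)\le\gamma^2E_j(\tau^{\rm nom}+\tau)=\gamma^2E_j^0(\tau).
\]
If \eqref{eq:rank} fails, take $0\ne\chi=(x,d)\in\ker F$. Then $x=Gd$ and $Hd=0$, so $x\neq0$ because $\rk[G^\top\ H^\top]=p$. The trajectory $\tau=(0,\chi)$ has $E_1^0(\tau)=0<R_1^0(\tau)$, so no finite $\gamma$ exists for $k\ge1$.

If \eqref{eq:rank} holds, we have shown that $\gamma_k^\star(\lambda)^2\ge\vartheta_k$. The reverse inequality follows by letting $\eps\to0$ in \eqref{eq:sbound} and \eqref{eq:claim} below, whose proofs do not use this lemma. \qed

\subsection{Proof of Lemma \ref{lem:comp}}
Use the coordinates \eqref{eq:coord}. After an invertible affine change of the variable $x$, we may assume $\bar x=0$ and $XX^\top=I$. Then $\cE[\cA](x)=\|x\|^2+e$. Let the columns of $Z$ be an orthonormal basis of $\cS$, and put
\begin{gather*}
\sigma=1-s/t,\qquad S=I-K/t=I-(1-\sigma)K/s,\\
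W=S^{-1}X^\top,\qquad \tilde W=Z(Z^\top SZ)^{-1}Z^\top X^\top,\qquad\Gamma=XW,\qquad\tilde\Gamma=X\tilde W .
\end{gather*}
We have $0\prec S\preceq I$, and $\ran X^\top\subseteq\ran Z$ because $1\in\cN$. Hence $\Gamma\succeq I$ and $\tilde\Gamma\succeq I$. Minimizing $t\zeta^\top S\zeta-2h^\top\zeta$ subject to $X\zeta=x$ gives
\begin{equation}\label{eq:J}
J_t[\cA](x)=t\,x^\top\Gamma^{-1}x-2h^\top W\Gamma^{-1}x+\text{const}.
\end{equation}
The same formula with $\tilde W,\tilde\Gamma$ gives $J_t[\cS]$. For every vector $a$, $\tilde Wa$ is the $S$-orthogonal projection of $Wa$ onto $\ran Z$.

(a) If $t=s$, then $\sigma=0\in\cN$. So $\ran W\subseteq\ran Z$ and $\tilde W=W$.

(b) Now $2^{-q}\le\eps/2\le\sigma<1$ and $S\succeq\sigma I$. If $\sigma\in\cN$, then again $\tilde W=W$. Otherwise let $\ell_\sigma(\kappa)=1-\kappa+\sigma\kappa$ and
\[
\rho(\kappa)=\prod_{i=0}^{5q^2}\frac{\sigma-\sigma_i}{\sigma+\sigma_i}\cdot\frac{1-\kappa-\sigma_i\kappa}{1-\kappa+\sigma_i\kappa}.
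\]
At the root of $\ell_\sigma$ we have $1-\kappa=-\sigma\kappa$, and hence $\rho=1$. So $(1-\rho)/\ell_\sigma$ is a polynomial of degree at most $5q^2$ divided by $\prod_i\ell_{\sigma_i}$. Since $\ell_{\sigma_0}=1$, this denominator has degree $5q^2$, and its roots are simple. By partial fractions, $(1-\rho)/\ell_\sigma$ is a linear combination of the functions $1/\ell_{\sigma_i}$, $0\le i\le5q^2$. Therefore
\begin{equation}\label{eq:inrange}
(I-\rho(K/s))\,Wa\in\ran Z\qquad\text{for all }a .
\end{equation}

We bound $\rho$ on $[0,1]$, where all its factors have modulus at most one. The factor $|\sigma-\sigma_0|/(\sigma+\sigma_0)$ is at most $1-\sigma=s/t$. The number $\sigma$ lies in an interval $[2^{-j},2^{1-j}]$ with $1\le j\le q$. This interval contains at least $5q$ nodes $\sigma_i$ with $i\ge1$, and each of them satisfies $|\sigma-\sigma_i|/(\sigma+\sigma_i)\le1/3$. Thus
\[
|\rho|\le\bar\rho:=(s/t)\,3^{-5q}\qquad\text{on }[0,1].
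\]
By \eqref{eq:inrange} and the projection property,
\[
\sqrt\sigma\,\|(W-\tilde W)a\|\le\|S^{1/2}(W-\tilde W)a\|\le\|S^{1/2}\rho(K/s)Wa\|\le\bar\rho\,\|a\|/\sqrt\sigma .
\]
So $\|W-\tilde W\|\le\bar\rho/\sigma$. Using $\|W\|\le1/\sigma$ and $\Gamma,\tilde\Gamma\succeq I$, we get
\[
\|\tilde\Gamma^{-1}-\Gamma^{-1}\|\le\bar\rho/\sigma,\qquad\|\tilde W\tilde\Gamma^{-1}-W\Gamma^{-1}\|\le2\bar\rho/\sigma^2 .
\]
Since $R_k\ge0$, we have $\|h\|^2\le\|K\|e'$. Since $R_k\le tE_k$ at $\zeta=0$, we have $e'\le te$. Hence $\|h\|\le t\sqrt e$. By \eqref{eq:J}, $J_t[\cS]-J_t[\cA]$ differs from a constant by at most
\[
\frac{t\bar\rho}{\sigma^2}\big(\|x\|^2+4\sqrt e\,\|x\|\big)\le\frac{3t\bar\rho}{\sigma^2}\big(\|x\|^2+e\big)\le\frac{12\,s\,3^{-5q}}{\eps^2}\,\cE[\cA](x).
\]
Finally, $3^q\ge3\cdot2^{q-1}\ge3/\eps$ and $12/3^5<1/16$. \qed

\subsection{Proof of Lemma \ref{lem:store}}
(a) Suppose inductively that $\cS_{k-1}$ has coordinates $\xi$ in which $x_{k-1}=\bar x_{k-1}+X_{k-1}\xi$ and, up to constants, $E_{k-1}=\|\xi\|^2$ and $R_{k-1}=\xi^\top K_{k-1}\xi+2\xi^\top h_{k-1}$. For $k=0$ the vector $\xi$ is empty. Then $(\xi,\chi_k)$ are coordinates on $\cA_{k-1,k}$. Make the invertible substitution
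\begin{equation}\label{eq:subs}
\xi=P_k(g_k+\zeta),\qquad\chi_k=Q_k(g_k+\zeta),\qquad\text{so that}\qquad\omega_k=Y_k(g_k+\zeta)-(b_k-F_k'\bar x_{k-1}).
\end{equation}
By \eqref{eq:qr} and the definition of $g_k$,
\[
\|\xi\|^2+\|\omega_k\|^2=\|g_k+\zeta\|^2-2g_k^\top(g_k+\zeta)+\text{const}=\|\zeta\|^2+\text{const}.
\]
The formulas for $R_{k-1}$ and $R_k=R_{k-1}+\|\Lambda(\chi_k-\hat\chi_k)\|^2$ follow by substitution. Since $K_k^+\prec s_kI$ and $Q_k^x$ is onto, $\cA_{k-1,k}$ is $s_k$-regular. Its compression is \eqref{eq:Z}. Restricting to $\ran Z_k$ and using \eqref{eq:comp} completes the induction.

(b) The head up to time $k-1$ of such a trajectory has the least energy among heads with the same $x_{k-1}$. By induction, the trajectory lies in $\cA_{k-1,k}$. There it is the minimum-norm solution of $Q_k^x\zeta=x-\bar x_k$. So $\zeta\in\ran(Q_k^x)^\top$, which is the summand of \eqref{eq:Z} with $\sigma=1$.

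(c) We use induction on $k$. The case $k=j+1$ follows from (a) and the definition of $\cS_k$. Let $k>j+1$, fix $\sigma\in\cN$, and put $\Phi_k=E_k^0-(1-\sigma)R_k^0/s$. Let $\tau$ be a direction of $\cA_{j,k}$. Form $\tau'$ by replacing its head up to time $k-1$ with the minimizer of $\Phi_{k-1}$ among the directions of $\cA_{j,k-1}$ that have the same $x_{k-1}$. By induction, this minimizer is a direction of $\cS_{k-1}$, so $\tau'$ is a direction of $\cA_{k-1,k}$. The last term of $\Phi_k$ depends only on $x_{k-1}$ and $\chi_k$. Hence
\[
\Phi_k(\tau)=\Phi_k(\tau')+\Phi_{k-1}\big((\tau-\tau')|_{k-1}\big).
\]
Both forms on the right are positive definite on the spaces concerned. So $\Phi_k$ is positive definite on the directions of $\cA_{j,k}$, and taking $\sigma=0$ gives regularity. The identity also shows that, for given $x_k$, the minimizers of $\Phi_k$ over the directions of $\cA_{j,k}$ and of $\cA_{k-1,k}$ coincide. By (b), the two spaces have the same point of least energy. They therefore have the same compression. \qed

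\subsection{Proof of Theorem \ref{thm:main}}
\emph{Order.} The data up to time $k$ enter later steps only through
\[
h_k,\qquad A_k\bar x_k+B_ku_k,\qquad z_{1,k}-C_1\bar x_k .
\]
These vectors have dimensions at most $(5q^2+2)n$, $n$ and $n$. All updates are linear in $(\hat x_0,u,y)$.

\smallskip\emph{Level.} By Lemma \ref{lem:store}(a), $\|K_j^+\|$ is the maximum of $R_j^0/E_j^0$ over a subspace of $\cT_j$. So \eqref{eq:s} gives
\begin{equation}\label{eq:sbound}
s_k\le(1+\eps)\vartheta_k .
\end{equation}
We will prove that, for arbitrary data,
\begin{equation}\label{eq:claim}
R_k\le(1+\eps/2)\,s_kE_k\qquad\text{on }\cT_k .
\end{equation}
Together with $\vartheta_k\le\gamma_k^\star(\lambda)^2$, these two inequalities give \eqref{eq:main}.

Split time into \emph{epochs}, the maximal intervals on which $s_k$ is constant. Let epoch $i\ge1$ have level $t_i$ and last time $k_i$, and put $k_0=-1$. The final epoch, if there is one, is infinite. By \eqref{eq:s}, $t_{i+1}\ge(1+\eps)t_i$. We prove \eqref{eq:claim} by induction over epochs. Consider epoch $\nu+1$, and write $j=k_\nu$ and $t=t_{\nu+1}$.

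\smallskip\emph{Step 1: Within the epoch.} For $k=j$ and for $k$ in the epoch, let
\[
M_k=\min_{\cA_{j,k}}(tE_k-R_k),\qquad\text{with }M_{-1}=0 .
\]
We claim that $M_k\ge M_{k-1}$ for $k$ in the epoch.

By Lemma \ref{lem:store}(a) and \eqref{eq:est}, $\hat\chi_k$ is the last component of the minimizer of $tE_k-R_{k-1}$ on $\cA_{k-1,k}$. It is also the last component of the minimizer $\hat\tau$ of this function on $\cA_{j,k}$. This is trivial if $k=j+1$. If $k>j+1$, eliminating the head reduces the two problems to minimizing
\[
J_t[\cS_{k-1}](x_{k-1})+t\|\omega_k\|^2\qquad\text{and}\qquad J_t[\cA_{j,k-1}](x_{k-1})+t\|\omega_k\|^2
\]
over $(x_{k-1},\chi_k)$. These functions differ by a constant, by Lemmas \ref{lem:store}(c) and \ref{lem:comp}(a).

Consequently $R_k-R_{k-1}=\|\Lambda(\chi_k-\hat\chi_k)\|^2$ vanishes at $\hat\tau$ together with its gradient. So $\hat\tau$ is a critical point of $tE_k-R_k$ on $\cA_{j,k}$. This function is strictly convex there by Lemma \ref{lem:store}(c). Hence
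\[
M_k=(tE_k-R_{k-1})(\hat\tau)\ge(tE_{k-1}-R_{k-1})(\hat\tau|_{k-1})\ge M_{k-1},
\]
with $E_{-1}=0$. In the first epoch $\cA_{j,k}=\cT_k$ and $M_k\ge0$, which proves \eqref{eq:claim} there.

\smallskip\emph{Step 2: The loss from earlier epochs.} Let $\nu\ge1$, and assume \eqref{eq:claim} up to time $j$. Since $t\ge(1+\eps)t_\nu$ and $\eps\le1$,
\begin{equation}\label{eq:coercive}
tE_j-R_j\ge\Big(1-\frac{1+\eps/2}{1+\eps}\Big)tE_j\ge\frac{\eps t}{4}E_j\qquad\text{on }\cT_j .
\end{equation}
For $1\le i\le\nu$, Lemma \ref{lem:store}(c) gives $\cS_{k_i}=\cC_{t_i}(\cA_{k_{i-1},k_i})$, and the induction hypothesis gives $R_{k_i}\le tE_{k_i}$. By Lemmas \ref{lem:comp}(b) and \ref{lem:store}(b), there is a constant $c_i$ with
\begin{equation}\label{eq:one}
\big|J_t[\cS_{k_i}]-J_t[\cA_{k_{i-1},k_i}]-c_i\big|\le\frac{\eps^3t_i}{16}\,\cE_{k_i}.
\end{equation}
We carry this estimate forward to time $j$. Put $J^{(i)}=J_t[\cA_{k_i,j}]$ for $0\le i\le\nu$. These minima are attained, by \eqref{eq:coercive}. By Lemma \ref{lem:store}(b) and $R_j\ge0$, we have $J^{(i)}\le t\cE_j$. Fix $x$, and let $\tau$ attain either $J^{(i)}(x)$ or $J^{(i-1)}(x)$. By \eqref{eq:coercive}, its state at time $k_i$ satisfies
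\[
\cE_{k_i}(x_{k_i})\le E_j(\tau)\le\frac4\eps\,\cE_j(x).
\]
The head of $\tau$ up to time $k_i$ is optimal, for this $x_{k_i}$, in one of the two spaces in \eqref{eq:one}. Replace it by the optimal head with the same $x_{k_i}$ from the other space. The later terms of $tE_j-R_j$ do not change, and the result is feasible for the other minimum. Doing this in both directions and using \eqref{eq:one} gives
\[
\big|J^{(i)}-J^{(i-1)}-c_i\big|\le\frac{\eps^2t_i}{4}\,\cE_j .
\]
Sum over $i$, and use $\sum_{i\le\nu}t_i\le t\sum_{i\ge1}(1+\eps)^{-i}=t/\eps$. With $c=\sum_ic_i$,
\begin{equation}\label{eq:total}
\big|J_t[\cS_j]-J_t[\cT_j]-c\big|\le\frac{\eps t}{4}\,\cE_j .
\end{equation}

\smallskip\emph{Step 3: Closing the induction.} By \eqref{eq:coercive}, $J_t[\cT_j]\ge(\eps t/4)\cE_j$. So \eqref{eq:total} gives $J_t[\cS_j]\ge c$, that is, $M_j\ge c$. By Step 1, $M_k\ge c$ throughout the epoch.

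Now let $k$ be in the epoch and $\tau\in\cT_k$. Replace the head of $\tau$ up to time $j$ by the element of $\cS_j$ that attains $J_t[\cS_j](x_j)$. This gives some $\tau'\in\cA_{j,k}$, and
\begin{align*}
c\le(tE_k-R_k)(\tau')&\le(tE_k-R_k)(\tau)+J_t[\cS_j](x_j)-J_t[\cT_j](x_j)\\
&\le(tE_k-R_k)(\tau)+c+\frac{\eps t}{4}E_k(\tau).
\end{align*}
The last step uses \eqref{eq:total} and $\cE_j(x_j)\le E_k(\tau)$. This proves \eqref{eq:claim}, and with it part (a).

\smallskip\emph{Part (b).} Let $t=\bar\gamma^2$. If $\gamma^\star(\lambda)<\bar\gamma$, then every $\cT_k$ is $t$-regular by Lemma \ref{lem:level}. Alongside Algorithm \ref{alg}, propagate the quadratic function $J_t[\cT_k]$, up to its constant term, by
\[
J_t[\cT_k](x_k)=\min_{x_{k-1},\,d_{k-1}}\big\{J_t[\cT_{k-1}](x_{k-1})+t\|\omega_k\|^2-\|\Lambda(\chi_k-\hat\chi_k)\|^2\big\},
\]
starting from $J_t[\cT_0]=tE_0-R_0$ and using the estimates actually issued. Its quadratic coefficient depends only on the schedule. So it suffices to store its linear coefficient, $B_ku_k$ and $z_{1,k}$, which takes at most $3n$ states.

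Let $\bar k$ be the first time with $(1+\eps/2)s_{\bar k}>t$. It depends only on the schedule and may be infinite. Before $\bar k$, issue the estimates \eqref{eq:est}. Both bounds then follow from \eqref{eq:main}. From $\bar k$ on, issue the last component of the minimizer of $tE_k-R_{k-1}$ on $\cT_k$, which can be computed from $J_t[\cT_{k-1}]$. The critical point argument of Step 1 shows that $\min_{\cT_k}(tE_k-R_k)$ is nondecreasing for $k\ge\bar k-1$. It is nonnegative at $\bar k-1$ by \eqref{eq:claim}. Hence, for $k\ge\bar k$,
\[
\gamma_k(\mathcal O',\lambda)\le\bar\gamma<\sqrt{(1+\eps/2)s_{\bar k}}\le(1+\eps)\gamma^\star_{\bar k}(\lambda)\le(1+\eps)\gamma_k^\star(\lambda).
\]
This proves part (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $T=\lfloor\eps^{-1/2}\rfloor$, which is large when $\eps_0$ is small. Put $g=(1+\eps)^2$, so that $g\le1+3/T^2\le2$. All constants in $O(\cdot)$ are absolute. Write $x_j=(\psi_j,\phi_j)$ according to the blocks of \eqref{eq:hard}. With $\psi_{-1}=0$ and $\lambda_{2,-1}=0$,
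\[
E_k^0=\sum_{j\le k}\big(\|\psi_j-\psi_{j-1}\|^2+\|\psi_j\|^2+\|\phi_j-\lambda_{2,j-1}\psi_{j-1}\|^2\big),\qquad R_k^0=\sum_{j\le k}\big(\|\psi_j\|^2+\|\phi_j\|^2\big).
\]
We use only schedules with $\lambda_{2,j}=0$ for $j\ne T$ and $\lambda_{2,T}=b\in[0,1]$. We use only outputs $y$ that vanish outside $\cI=\{\lceil T/2\rceil,\dots,T-1\}$. The observer state $\varsigma_{T-1}$ is a continuous function of $y$ and does not depend on $b$.

We start with a general inequality. Suppose that the squared gain on horizon $k$ is at most $t$. For $\tau\in\cT_k$ and all $c\in\R$,
\[
0\le(tE_k-R_k)(c\tau)=c^2(tE_k^0-R_k^0)(\tau)-2c\sum_{j\le k}\big(t\,y_j^\top\psi_j-\hat\chi_j^\top x_j\big)+\sum_{j\le k}\big(t\|y_j\|^2-\|\hat\chi_j\|^2\big).
\]
The discriminant is nonpositive, so
\begin{equation}\label{eq:rigid}
\Big|\sum_{j\le k}\big(t\,y_j^\top\psi_j-\hat\chi_j^\top x_j\big)\Big|\le\big(t\,(tE_k^0-R_k^0)(\tau)\big)^{1/2}\,\|y\| .
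\end{equation}
Taking $c=0$ also shows that $\hat\chi_j=0$ at all times before $\cI$.

\smallskip\emph{Step 1: The estimates on $\cI$ are nearly determined.} For $k\le T$ we have $R_k^0\le E_k^0$, so $\gamma_k^\star\le1$ by Lemma \ref{lem:level}. For $k\le T-1$, apply \eqref{eq:rigid} with $t=g$, $\phi=0$ and $\psi_j=(j+1)a/T$, where $a$ is any unit vector. Here $gE_k^0-R_k^0\le g/T+(g-1)T\le5/T$. Hence
\[
\Big\|\sum_{j\le k}\frac{j+1}{T}\,(gy_j-C\hat\chi_j)\Big\|\le\sqrt{10/T}\,\|y\| .
\]
Subtracting consecutive sums, and using $(k+1)/T\ge1/2$ on $\cI$, gives
\begin{equation}\label{eq:forced}
\|gy_k-C\hat\chi_k\|\le13\,T^{-1/2}\|y\|,\qquad k\in\cI .
\end{equation}

\smallskip\emph{Step 2: Each value of $b$ tests one weighted average.} Let $z$ satisfy $T^{-1/12}\le1-z\le1/3$. Put
\[
\nu=\frac{(1-z)^2}{z}\le\frac16,\qquad s=\frac1{1-\nu}\le\frac65,\qquad b^2=(s-1)\Big(\frac{1-z}{z}+\frac{\nu}{1+\nu}\Big)<1 .
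\]
We have $s-1=s\nu$ and the identity
\[
\|\psi_j-\psi_{j-1}\|^2+\nu\|\psi_j\|^2=\frac1z\|z\psi_j-\psi_{j-1}\|^2+\frac{1-z}{z}\big(\|\psi_j\|^2-\|\psi_{j-1}\|^2\big).
\]
Sum it over $j\le T$, and complete the squares in $\psi_{T+1}$ and $\phi_{T+1}$. The remaining multiple of $\|\psi_T\|^2$ has coefficient $s\frac{1-z}{z}+\frac{s\nu}{1+\nu}-\frac{b^2}{\nu}=0$. Therefore
\begin{equation}\label{eq:sos}
\begin{aligned}
sE^0_{T+1}-R^0_{T+1}={}&\frac sz\sum_{j=0}^T\|z\psi_j-\psi_{j-1}\|^2+s(1+\nu)\Big\|\psi_{T+1}-\frac{\psi_T}{1+\nu}\Big\|^2\\
&+(s-1)\sum_{j=0}^T\|\phi_j\|^2+(s-1)\Big\|\phi_{T+1}-\frac b\nu\psi_T\Big\|^2 .
\end{aligned}
\end{equation}
By Lemma \ref{lem:level}, $(\gamma^\star_{T+1})^2\le s$. So \eqref{eq:rigid} holds with $k=T+1$ and $t=gs$.

For a unit vector $a$, choose
\[
\psi_j=z^{T-j}a,\quad\phi_j=0\quad(0\le j\le T),\qquad\psi_{T+1}=\frac{a}{1+\nu},\qquad\phi_{T+1}=\frac b\nu\,a .
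\]
Only the term $j=0$ of the first sum in \eqref{eq:sos} survives, and it equals $sz^{2T+1}$. Since $b^2/\nu^2\le s(1+\frac1{1-z})$, we have $R^0_{T+1}=O(\frac1{1-z})$. Also $z^{2T}\le\exp(-2T^{11/12})$. Thus
\[
gsE^0_{T+1}-R^0_{T+1}=gsz^{2T+1}+(g-1)R^0_{T+1}=O(1/T).
\]
Let $\bar y(z)=\sum_{j\in\cI}z^{T-j}y_j$. Combining \eqref{eq:rigid} with \eqref{eq:forced} gives
\begin{equation}\label{eq:test}
\big|g(s-1)\,a^\top\bar y(z)-\hat\chi_T^\top x_T-\hat\chi_{T+1}^\top x_{T+1}\big|=O\Big(\frac{T^{-1/2}}{1-z}\Big)\|y\| .
\end{equation}

Suppose now that $y$ and $-y$ produce the same $\varsigma_{T-1}$. Since $y_T=y_{T+1}=0$, they produce the same $\hat\chi_T$ and $\hat\chi_{T+1}$, for every $b$. Subtract the two instances of \eqref{eq:test}, and use $s-1\ge(1-z)^2$. Since $a$ is arbitrary,
\begin{equation}\label{eq:small}
\|\bar y(z)\|=O(T^{-1/4})\|y\|\qquad\text{whenever }T^{-1/12}\le1-z\le1/3 .
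\end{equation}

\smallskip\emph{Step 3: Many of these averages are independent.} Put
\[
\Delta=\frac{4\pi^2}{\ln T},\qquad M=\Big\lfloor\frac{\ln^2T}{52\pi^2}\Big\rfloor,\qquad\kappa_i=\tfrac15e^{-i\Delta},\qquad z_i=\frac{1-\kappa_i}{1+\kappa_i}\qquad(1\le i\le M).
\]
Since $M\Delta\le(\ln T)/13$, we have $\frac15T^{-1/13}\le1-z_i\le\frac13$. So for large $T$ every $z_i$ lies in the range covered by \eqref{eq:small}. Define $f_i\in\R^{\cI}$ by $f_{i,j}=(1-z_i^2)^{1/2}z_i^{T-1-j}$. Summing a geometric series gives
\[
f_i^\top f_{i'}=\frac{2\sqrt{\kappa_i\kappa_{i'}}}{\kappa_i+\kappa_{i'}}\big(1-(z_iz_{i'})^{|\cI|}\big)=\sech\Big(\frac{(i-i')\Delta}2\Big)\big(1-(z_iz_{i'})^{|\cI|}\big).
\]
Recall the Fourier transform $\sech(x/2)=\int_\R e^{\mathrm i\xi x}\sech(\pi\xi)\,d\xi$. For $c\in\R^M$, restricting the integral to $|\xi|\le\pi/\Delta$ yields
\[
\sum_{i,i'}c_ic_{i'}\sech\Big(\frac{(i-i')\Delta}2\Big)=\int_\R\Big|\sum_ic_ie^{\mathrm i\xi i\Delta}\Big|^2\sech(\pi\xi)\,d\xi\ge\frac{2\pi}{\Delta}e^{-\pi^2/\Delta}\|c\|^2\ge T^{-1/4}\|c\|^2 .
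\]
The terms $(z_iz_{i'})^{|\cI|}$ change the Gram matrix by at most $M\exp(-2\lfloor T/2\rfloor T^{-1/12})$ in norm. So for large $T$ the Gram matrix of the $f_i$ is at least $\frac12T^{-1/4}I$. Hence the outputs of the form $y_j=\sum_if_{i,j}a_i$, with $a_i\in\R^{n/2}$, form a space $\mathcal Y$ of dimension $Mn/2$. For $y\in\mathcal Y$,
\begin{equation}\label{eq:large}
\tfrac12T^{-1/4}\|y\|^2\le\sum_{i=1}^M\Big\|\sum_{j\in\cI}f_{i,j}y_j\Big\|^2\le\frac94\sum_{i=1}^M\|\bar y(z_i)\|^2 .
\end{equation}

The Borsuk--Ulam theorem states that a continuous map from the unit sphere of a Euclidean space of dimension greater than $r$ into $\R^r$ takes the same value at some pair of antipodal points. So if $r<Mn/2$, there is a unit vector $y\in\mathcal Y$ such that $y$ and $-y$ produce the same $\varsigma_{T-1}$. Then \eqref{eq:small} and \eqref{eq:large} give $T^{-1/4}=O(MT^{-1/2})$, which is false for large $T$. Hence $r\ge Mn/2\ge c_0n\log^2(1/\eps)$.

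An observer that satisfies \eqref{eq:goal} with $\eps=0$ satisfies it for every $\eps>0$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:radii}}
(a) Under \eqref{eq:bounds}, the true noise satisfies $\|\omega_0\|\le\varrho_0$ and $\|\omega_k\|\le\bar\eta$ for $k\ge1$. Let $\xi_k=X_k^\dagger(x_k-\bar x_k)$, where $x_k$ is the true state, and let $\xi_{-1}$ be empty. Since $\ran(Q_k^x)^\top\subseteq\ran Z_k$, we have $X_kX_k^\top=Q_k^x(Q_k^x)^\top$. So $X_k$ is onto, and $\|\xi_k\|=\|(Q_k^x)^\dagger(x_k-\bar x_k)\|$.

Consider the point of $\cA_{k-1,k}$ given by $\xi_{k-1}$ and the true $\chi_k$. It passes through the true $x_{k-1}$, so its last noise vector is the true $\omega_k$. By \eqref{eq:qr} and \eqref{eq:subs}, its coordinate $\zeta$ satisfies
\[
\zeta=P_k^\top\xi_{k-1}+Y_k^\top\omega_k,\qquad\chi_k-\bar\chi_k=Q_k\zeta .
\]
Hence $\|\xi_0\|\le\varrho_0$, and for $k\ge1$,
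\[
\|\xi_k\|=\|(Q_k^x)^\dagger Q_k^x\zeta\|\le\theta_k\|\xi_{k-1}\|+\bar\eta,\qquad\|\zeta\|^2\le\|\xi_{k-1}\|^2+\bar\eta^2 .
\]
By induction $\|\xi_k\|\le\varrho_k$, and both inclusions follow.

(b) First, $\|Q_k^x\|^2\le\|K_k^+\|\le\vartheta_k\le\gamma^2$ for all $k\ge0$, and $\|X_k\|=\|Q_k^x\|$. For $k\ge1$, \eqref{eq:qr} gives $Q_k=F^\dagger(Y_k-F_k'X_{k-1}P_k)$. Since $\|F_k'\|\le f$, this gives the bound on $\|Q_k^d\|$.

To bound $\theta_k$, let $\zeta=(Q_k^x)^\top a$. Choose $\zeta'$ with $P_k\zeta'=0$ and $Q_k\zeta'=(a,0)$. Then $Y_k\zeta'=(a,0,C_2a)$, and by \eqref{eq:qr},
\[
\|a\|^2=\zeta^\top\zeta'=(Y_k\zeta)^\top Y_k\zeta'\le\sqrt\mu\,\|a\|\,\|Y_k\zeta\| .
\]
Since $\|\zeta\|\le\gamma\|a\|$, it follows that
\[
\|P_k\zeta\|^2=\|\zeta\|^2-\|Y_k\zeta\|^2\le\Big(1-\frac1{\mu\gamma^2}\Big)\|\zeta\|^2 .
\]
Thus $\theta_k\le1-1/(2\mu\gamma^2)$, and a geometric series gives the bound on $\varrho_k$.

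(c) We use a standard exponential weighting argument. Suppose that sets of uniformly bounded diameter exist. For $\tau\in\cT_k$ write $\omega_j^0=F_j\chi_j+F_j'x_{j-1}$. If
\[
\max_j\|\omega_j^0\|\le\min\{\eta_w,\ \eta_v/\sqrt2,\ \alpha_0\delta_0\},
\]
then both $\tau^{\rm nom}$ and $\tau^{\rm nom}+\tau$ explain the nominal data from the proof of Lemma \ref{lem:level} within the bounds \eqref{eq:bounds}. Their states therefore lie in the same sets. By homogeneity there is a constant $c$, independent of $k$, such that
\[
\max_j\|x_j\|\le c\max_j\|\omega_j^0\|\qquad\text{for all }\tau\in\cT_k .
\]
Choose $a>0$ with $cf(e^a-1)\le1/2$. Fix $i\le k$, and put $\varphi_j=e^{-a|j-i|}$. Apply the last inequality to the trajectory $(\varphi_j\chi_j)_{j\le k}$, whose residuals are $\varphi_j\omega_j^0+(\varphi_{j-1}-\varphi_j)F_j'x_{j-1}$. Since $|\varphi_{j-1}-\varphi_j|\le(e^a-1)\varphi_{j-1}$, we obtain
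\[
\|x_i\|\le\max_j\varphi_j\|x_j\|\le2c\max_j\varphi_j\|\omega_j^0\| .
\]
Squaring and summing over $i$ gives $\sum_i\|x_i\|^2\le4c^2\coth(a)\,E_k^0(\tau)$. Finally, $\chi_j=F^\dagger(\omega_j^0-F_j'x_{j-1})$ for $j\ge1$. So $R_k^0/E_k^0$ is bounded uniformly in $k$, and $\gamma^\star(\lambda)<\infty$ by Lemma \ref{lem:level}. \qed

\end{document}
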